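# On The Undecidability of Finite-Time Convergence of Signed Linear Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed gradient flow minimizes a positive definite quadratic in finite time. Without symmetry, the same flow becomes the relay system $\dot x=-A\,\mathrm{sign}(x)$, whose stability governs sliding on an intersection of switching surfaces. Finding a necessary and sufficient test on $A$ is a classical problem in the theory of Filippov and Utkin. We show that no algorithmic test exists: in every sufficiently large fixed dimension, stability for integer matrices is equivalent to the halting problem. One direction uses the closeness of the flow to its Euler discretization. The other surrounds a Turing machine with finite-time convergent signed flows that erase its state once it halts. It follows that the stable matrices do not form a semialgebraic set, and that their settling times have no computable bound.

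## 1 Introduction

The signed gradient flow $\dot z=-\mathrm{sign}(\nabla f(z))$ converges in finite time when $f$ is gradient dominated [4, 14]. Zhang, Benosman and Romero [16] derive this from a Lyapunov inequality for differential inclusions, and transfer the conclusion to the Euler discretization by a closeness argument.

For a quadratic cost the flow is $\dot z=-\mathrm{sign}(Az)$, with $A$ symmetric. A nonsymmetric $A$ arises when each coordinate descends its own quadratic cost. For invertible $A$, the substitution $x=Az$ gives the *relay system*
$$\dot x=-A\,\mathrm{sign}(x),\qquad x\in\mathbb R^n. \tag{1}$$
This is also the basic equation for the switching variables of a sliding mode controller with $n$ inputs [5, 15]. For the linear flow $\dot x=-Ax$, the Routh–Hurwitz criterion decides stability. We therefore ask: *is there a test on $A$ that decides whether the signed flow (1) converges?*

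### 1.1 Contribution

We answer this question in the negative. There is an $n_0$ such that, for each fixed $n\ge n_0$, no algorithm distinguishes integer matrices for which (1) is globally finite-time stable from those for which it has an unbounded solution (Theorem 2). Lyapunov, asymptotic and finite-time stability are therefore all undecidable.

We also show that finite-time stability always has a finite certificate in terms of the Euler discretization (Theorem 1). The problem is thus exactly as hard as the halting problem. To our knowledge, its decidability was open even with the dimension as part of the input.

### 1.2 Related Work

Low-dimensional cases of (1) are analyzed by Filippov [5] and Utkin [15]. In general dimension there are sufficient conditions, such as diagonal dominance and diagonal stability [8, 15]. Levant [11] relates contraction, finite-time stability and sampling for homogeneous inclusions. Lemma 1 and Theorem 1 adapt that reasoning.

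Stability is known to be undecidable for discrete-time saturated linear systems [1], and for switched systems in dimension five with freely chosen polyhedral guards and rates [13]. Closest to our setting, Gamarnik and Katz [6] prove undecidability for the Skorokhod problem, with a prescribed initial state and unbounded dimension.

These results do not cover (1). Its only switching surfaces are the $n$ coordinate hyperplanes, its velocity is linear in the signs, and it has no constant term. Moreover, every solution from every initial state must be controlled, including all sliding motions.

Our reduction starts from Hooper's mortality theorem [7], as do [1, 9]. It uses the standard encoding of tapes by real numbers [12] and Branicky's device of two alternately frozen registers [3]. The main new step is the embedding in Sections 4.3 and 4.4, which we analyze by finite-time Lyapunov inequalities as in [16].

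## 2 Preliminaries: Signed Flows as Differential Inclusions

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Let $\mathrm{Sign}(r)=\{\mathrm{sign}(r)\}$ for $r\ne0$ and $\mathrm{Sign}(0)=[-1,1]$, applied to vectors coordinatewise. A Filippov *solution* of (1) is a Lipschitz curve $x$, together with a measurable $s$, such that
$$\dot x=-As,\qquad s\in\mathrm{Sign}(x)\quad\text{a.e.}$$
Solutions exist on $[0,\infty)$ from every initial state [5].

**Definition.** The matrix $A$ is *stable* if there is $C$ such that every solution satisfies $x(t)=0$ for all $t\ge C\|x(0)\|$.

Since velocities are bounded, this implies Lyapunov stability and global asymptotic stability. Statements about derivatives and signs are always meant almost everywhere. We use three facts.

* **Symmetry.** If $x(t)$ is a solution, so are $-x(t)$ and $\lambda^{-1}x(\lambda t)$ for $\lambda>0$.
* **Level sets.** A Lipschitz function has derivative zero a.e. on its zero set. Hence a maximum of finitely many Lipschitz functions has a.e. the derivative of any function attaining it.
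* **Closure.** Suppose $x^k\to x$ locally uniformly, and $s^k\in\mathrm{Sign}(x^k)$ converges weakly-\* to $s$. Then $s\in\mathrm{Sign}(x)$, because near a time with $x_i\neq0$ we eventually have $s_i^k=\mathrm{sign}(x_i)$. Thus solutions with bounded initial states have a subsequence converging to a solution.

**Lemma 1.** *If every solution on $[0,\infty)$ satisfies $\inf_t\|x(t)\|=0$, then $A$ is stable.*

*Proof.* There is $T$ such that each solution with $\|x(0)\|=1$ reaches norm $1/2$ by time $T$. Otherwise closure would give a solution with norm at least $1/2$ forever. By scaling and iteration, every solution has a zero in $[0,2T\|x(0)\|]$.

Suppose that $x(t_1)=0$ and $x\ne0$ on $(t_1,t_2)$. For $t>t_1$ close to $t_1$, the interval $[t,t+2T\|x(t)\|]$ lies in $(t_1,t_2)$ and contains a zero, a contradiction. So no solution leaves the origin. ∎

## 3 Analysis of the Euler Discretization

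Let $A$ be an integer matrix and $L=\|A\|$. An *inexact Euler sequence* is a sequence in $\mathbb Z^n$ satisfying
$$x_{k+1}=x_k-As_k,\qquad s_k\in\{-1,0,1\}^n,$$
where $s_{k,i}=\mathrm{sign}(x_{k,i})$ whenever $|x_{k,i}|>2L+1$.

**Theorem 1 (Closeness Criterion).** *The matrix $A$ is stable if and only if there is an integer $R\ge L+1$ such that every inexact Euler sequence with $\|x_0\|\le4R$ has $\|x_k\|\le R$ for some $k\le R^2$.*

*Proof.* Suppose no $R$ works. For each $R$, take a violating sequence and interpolate the points $x_k/R$ at the times $k/R$. The tolerance $(2L+1)/R$ tends to zero, so the closure argument applies. A limit is a solution with $\|x(t)\|\ge1$ for all $t$, and $A$ is not stable.

Conversely, suppose $R$ works, and take a solution with $\|x(0)\|=3R$. Let $x_0$ be a nearest lattice point. We round its signs by the usual sigma–delta rule, with $e_0=0$ and $\mathrm{sign}(0)=0$:
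$$\bar s_k=\int_k^{k+1}s\,dt,\qquad s_k=\mathrm{sign}(e_k+\bar s_k),\qquad e_{k+1}=e_k+\bar s_k-s_k.$$
By induction $\|e_k\|<1$. The resulting sequence satisfies $x_k-x(k)=x_0-x(0)+Ae_k$, so $\|x_k-x(k)\|\le L+\frac12$.

If $x_{k,i}>2L+1$, then $x_i>0$ on $[k,k+1]$. Hence $\bar s_{k,i}=1$ and $s_{k,i}=1$. The negative case is symmetric, so $(x_k)$ is an inexact Euler sequence. Therefore $\|x(k)\|\le2R$ for some $k$. Scaling, iteration and Lemma 1 finish the proof. ∎

**Remark.** For each $R$ the criterion is a finite check. The stable integer matrices are therefore recursively enumerable.

## 4 Undecidability Analysis

We now state the main result.

**Theorem 2 (Undecidability).** *There is $n_0$ such that the following holds for every $n\ge n_0$. From a Turing machine $M$ one can compute an invertible matrix $A_M\in\mathbb Z^{n\times n}$ such that:*

* *if $M$ halts on the empty input, then $A_M$ is stable;*
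* *otherwise, (1) with $A=A_M$ has an unbounded solution.*

We pass from the machine to a constrained path, then to a relay system with a constant term, and finally to (1). Below, *bounded size* means that dimensions and numbers of constraints are bounded independently of $M$. All coefficients are rational and computable from $M$.

### 4.1 From Machines to Guarded Paths

A *chain* of a relation $\mathcal R$ is a sequence with $(p_j,p_{j+1})\in\mathcal R$ for all $j$. The following consequence of Hooper's theorem is proved in Appendix A.

**Lemma 2.** *From $M$ one can compute a union of polytopes $\mathcal R\subset[-1,1]^{10}\times[-1,1]^{10}$, of bounded size, which has an infinite chain if and only if $M$ does not halt.*

Since $\mathcal R$ is compact, it has an infinite chain as soon as it has arbitrarily long ones.

A *rule* for a path $z$ in $\mathbb R^d$ is an implication
$$\ell_1(z)>0,\ \dots,\ \ell_r(z)>0\quad\Longrightarrow\quad\gamma\cdot\dot z\le\gamma_0, \tag{2}$$
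where $r\geq0$ and the *guards* $\ell_i$ are linear forms. A path is *admissible* for a list of rules if it is $30$-Lipschitz and obeys them a.e. The choice $\gamma=0$, $\gamma_0=-1$ forbids an open cone, and by continuity it does so at all times.

**Lemma 3.** *From $M$ one can compute a list of rules, of bounded size, with the following properties. If $M$ does not halt, there is an admissible path on $[0,\infty)$. If $M$ halts, there is no admissible path on $[0,1]$ with $z(0)=0$.*

*Proof.* Let $z=(z_0,\theta,X,Y)$, with scalars $z_0,\theta$ and registers $X=(X_0,X')$, $Y=(Y_0,Y')$ in $\mathbb R\times\mathbb R^{10}$. Let $\mathcal C$ consist of the origin and all pairs $(X,Y)$ equal, in either order, to
$$\lambda(1,p),\quad2\lambda(1,p'),\qquad\lambda>0,\quad(p,p')\in\mathcal R. \tag{3}$$
Homogenizing the polytopes shows that $\mathcal C$ is a union of closed polyhedral cones of bounded size. Its complement is then a union of open polyhedral cones of bounded size. So the following requirements can be written as rules:

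1. $\dot z_0=1$, $X_0\ge z_0$ and $Y_0\ge z_0$.
2. $\|\dot X'\|\le2\dot X_0$ and $\|\dot Y'\|\le2\dot Y_0$.
3. If $\theta>-z_0$ then $\dot X_0\le0$. If $\theta<z_0$ then $\dot Y_0\le0$.
4. If $|\theta|<z_0$ then $(X,Y)\in\mathcal C$.

By requirement 2, a register can change only by increasing its zeroth coordinate. Requirement 3 therefore freezes it.

Suppose $(p_j)$ is an infinite chain. We build a path for $t\ge1$ with $z_0=t$, and then shift time. At $t=2^j$, let $\theta=0$ and let the registers hold $W_j$ and $W_{j+1}$, where $W_j=2^{j+1}(1,p_j)$. The register $X$ holds the even index. On the three thirds of $[2^j,2^{j+1}]$, make these linear moves:

* move $\theta$ to $(-2)^{j+1}$;
* move the register holding $W_j$ to $W_{j+2}$;
* return $\theta$ to $0$.

Here $\theta$ has speed $6$. A moving register has speed $18$ in its zeroth coordinate and at most $30$ in the others. All four requirements hold.

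Now suppose there is an admissible path on $[0,1]$ from $0$. Then $z_0=t$ and $t\le X_0,Y_0\le30t$. On an interval where $\theta$ has no zero, one register is constant. Hence the zeros of $\theta$ accumulate at $0$.

Fix zeros $0<a<b$. If $t\in[a,b]$ is a zero, both registers are constant up to time $\min(b,t+a/60)$. Put $t_0=a$, and let $t_{j+1}$ be the first zero at or after $\min(b,t_j+a/60)$. We reach $b$ in finitely many steps, and one register is constant on each $[t_j,t_{j+1}]$.

At each $t_j$ the registers have the form (3), and their zeroth coordinates never decrease. So in each step either nothing changes, or the larger register stays fixed and the zeroth coordinate of the smaller is multiplied by $4$. In the second case $\lambda$ doubles and the old $p'$ becomes the new $p$.

This gives a chain with at least $\log_2(b/(30a))$ steps. Letting $a\to0$ shows that $M$ does not halt. ∎

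### 4.2 From Guarded Paths to Relays

Consider a system
$$\dot x=Ws+b,\qquad s\in\mathrm{Sign}(x),\qquad x\in\mathbb R^N, \tag{4}$$
with a nonempty set $J$ of distinguished coordinates. A solution $(x,s)$ is *compliant* if $s_j=1$ a.e. for all $j\in J$.

**Lemma 4.** *From $M$ one can compute $W,b,J$, of bounded size, with the following properties. If $M$ does not halt, (4) has a compliant solution on $[0,\infty)$. If $M$ halts, it has no compliant solution on $[0,1]$ with $x(0)=0$.*

*Proof.* Write $s[\cdot]$ for the sign attached to a coordinate. Introduce coordinates $u\in\mathbb R^d$ with $\dot u=0$. For each guard $\ell$, introduce $g_\ell$ with $\dot g_\ell=30\,\ell(s[u])$.

For each rule (2), put $D=1+30\|\gamma\|_1+|\gamma_0|$. Introduce three further coordinates with $\dot h=0$ and $\dot e^\pm=\pm E$, where
$$E=\underbrace{30\,\gamma\cdot s[u]-\gamma_0-D\sum_{i=1}^r\bigl(1-s[g_{\ell_i}]\bigr)}_{E_0}+(r+1)D\,(1+s[h]).$$
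Let $J$ consist of all the coordinates $e^\pm$.

Given an admissible path $z$, set $u=0$, $h=e^\pm=0$ and $g_\ell=\ell(z)$. Choose $s[u]=\dot z/30$ and $s[e^\pm]=1$. Choose $s[g_\ell]=1$ where $\ell(z)>0$, and $-1$ elsewhere. Then $-(2r+1)D\le E_0\le0$, so a measurable choice of $s[h]\in[-1,1]$ makes $E=0$. This is a compliant solution.

Conversely, a compliant solution from $0$ has $e^\pm\ge0$ and $e^++e^-=0$, so $E=0$. Put $z(t)=30\int_0^ts[u]$. Then $g_\ell=\ell(z)$. Where all guards of a rule are positive, we have $\gamma\cdot\dot z-\gamma_0=E_0\le0$. Thus $z$ is admissible, and Lemma 3 applies. ∎

### 4.3 Design of the Signed Flow

System (4) has a constant term and many solutions that do not converge. We embed it in a system of the form (1) in which only compliant behavior can sustain the motion.

Define
$$G=2(W+I),\qquad K=1+\|G\|+\|b\|,\qquad\varepsilon=\frac1{24K},\qquad\bar b=\frac{b+G\mathbf 1}{2+\varepsilon},$$
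$$C_1=(1500K^2)^4,\qquad C_2=28K+180K^2C_1,\qquad\frac1\delta=1+5C_1(C_2+6K).$$
The variables are $\alpha,\beta\in\mathbb R^N$ and $y,U,Q,w\in\mathbb R$. An invertible linear map gives the switching variables, whose signs we name as follows.

| Switching variable | Sign |
|---|---|
| $x=\alpha+G\beta+y\bar b$ | $s$ |
| $v=\beta+y\mathbf 1$ | $\sigma$ |
| $y$ | $s_y$ |
| $m=y-U$ | $s_m$ |
| $q=y-Q$ | $s_q$ |
| $w$ | $c$ |

With $a=s_m+c$ and $p=|J|^{-1}\sum_{j\in J}s_j$, the equations are
$$\begin{aligned}
\dot\alpha&=-s,&\qquad\dot\beta&=\tfrac12s-\sigma,\\
\dot y&=2a-(2-\varepsilon)s_y,&\dot U&=a+\varepsilon(2s_m-p),\\
\dot Q&=2(s_q+c)+\delta s_q,&\dot w&=\dot Q/\delta-c.
\end{aligned} \tag{5}$$

In the switching variables, (5) has the form (1) in dimension $2N+4$. Its matrix is invertible: if all right-hand sides vanish, then $s,\sigma,c,s_q,s_m,s_y$ vanish in turn. Substitution also gives
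$$\dot y=2+\varepsilon\ \text{ and }\ \sigma=\mathbf 1\quad\Longrightarrow\quad\dot x=Ws+b. \tag{6}$$

Informally, the computation runs while $y$ grows at full speed. Noncompliance drives $m$ negative and stops it. The slow decay of $U$ then leaves time to erase $\alpha$ and $\beta$. The still slower decay of $Q$ keeps $c$ fixed, so that $c$ can play the role of a constant term.

Let $\zeta=(\alpha,\beta,y,U)$, and define
$$\mathcal F=\max(\|\alpha\|,2K\|\beta\|),\qquad|\zeta|=\max(\mathcal F,|y|,|U|).$$
Along solutions, $|\zeta|$ is $6K$-Lipschitz and $|\dot U|\le3$.

**Lemma 5 (Lyapunov Inequalities).** *Every solution of (5) satisfies the following statements, and their mirror images under negation of the state.*

* (E1) *Where $\mathcal F>4K|y|$, we have $\dot{\mathcal F}\le-1$.*
* (E2) *Where $y>0$, we have $\dot m=-(1-2\varepsilon)(1-s_m)-(1-c)-\varepsilon(1-p)\le0$.*
* (E3) *Where $m<0$, we have $\dot U\le-\varepsilon$.*
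* (E4) *Where $y>0$ and $q>0$, we have $\dot q\le-1$.*
* (E5) *Where $q<0$, we have $\dot Q\le-\delta$ and $\dot w\le-2$.*
* (E6) *Where $w>0$, we have $\dot Q\ge-\delta$.*

*Proof.* Assume $\mathcal F>4K|y|$. If $2K|\beta_i|=\mathcal F$, then $|\beta_i|>|y|$, so $\sigma_i=\mathrm{sign}(\beta_i)$. Hence $2K|\beta_i|$ decreases at rate at least $K$. If $|\alpha_i|=\mathcal F$, then
$$|x_i-\alpha_i|\le K\|\beta\|+K|y|<\mathcal F.$$
So $s_i=\mathrm{sign}(\alpha_i)$, and $|\alpha_i|$ decreases at rate $1$. This proves (E1).

The other statements follow by inserting the known signs in (5). For (E4) this gives $\dot q=2(s_m-1)-(2-\varepsilon)-\delta$. For (E5) it gives $\dot Q=-2(1-c)-\delta$ and $\dot w=-2(1-c)/\delta-1-c$. ∎

### 4.4 Convergence Analysis

We first study $\zeta$ under the condition
$$\text{at almost every time, either }c=1,\text{ or both }y>0\text{ and }a>0. \tag{H}$$

**Lemma 6 (Erasure).** *Suppose $M$ halts. There is $C^*$ such that every solution satisfying (H) on $[0,t]$ has these properties:*

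* (a) *If $\zeta\neq0$ on $[0,t)$, then $t\le C_1\bigl(|\zeta(0)|+\bar y\bigr)$, where $\bar y=\max_{[0,t]}\max(y,0)$.*
* (b) *If $t\ge C^*|\zeta(0)|$, then $\zeta(t)=0$.*

In particular, under (H), $\zeta$ stays zero once it vanishes. The constant $C^*$ need not be computable, and it is not used in the design.

*Proof.* Condition (H) gives $a\ge0$, so $\dot y\ge1$ where $y<0$. Thus $y\ge0$ from the time $|y(0)|$ on, and we work after that time.

On $\{y=0,\ m>0\}$ we have $a=2$ and $\dot y\ge2$, so this set is null. By (E2),
$$\dot m\le0\quad\text{where }m>0. \tag{7}$$

*Step 1: excursions.* Call $(t_1,t_2)$ an *excursion* if $(y,U)\neq(0,0)$ throughout it. At a zero of $m$ in an excursion we have $y>0$, so $m$ is nonincreasing nearby. Hence $m$ cannot return to zero from below.

There is therefore $t_*\in[t_1,t_2]$ such that $m\ge0$ on $(t_1,t_*)$ and $m<0$ on $(t_*,t_2)$. On the first part, $y>0$ a.e., so
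$$\frac{d}{dt}(2U-y)\ge2-7\varepsilon\ge1,\qquad 2U-y\le y.$$
On the second part, $U>0$ and (E3) applies. Consequently
$$t_*-t_1\le\bar y+3|\zeta(t_1)|,\qquad t_2-t_*\le\frac{|\zeta(t_1)|+3(t_*-t_1)}{\varepsilon}. \tag{8}$$
The excursion has length at most $243K(|\zeta(t_1)|+\bar y)$.

*Step 2: the use of halting.* We claim that $t_*-t_1\le C'|\zeta(t_1)|$ for a constant $C'$ independent of the solution.

Otherwise, rescaling gives solutions on $[0,1]$ with $y^k>0$ a.e., $m^k\ge0$ and $\zeta^k(0)\to0$. By (E2),
$$\int_0^1\bigl[(1-2\varepsilon)(1-s_m^k)+(1-c^k)+\varepsilon(1-p^k)\bigr]dt\le m^k(0)\to0.$$
Pass to a uniform limit of $\zeta^k$ and to weak-\* limits of the signs. In the limit, $\zeta(0)=0$ and $s_y=s_m=c=p=1$.

Then $\dot y=2+\varepsilon$ and $\dot v_i\ge\frac12$ for all $i$, so $\sigma=\mathbf 1$. By (6), $(x,s)$ is a compliant solution of (4) from $0$. This contradicts Lemma 4 and proves the claim.

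Together with the second bound in (8), the claim shows that every excursion has length at most $C''|\zeta(t_1)|$, for some constant $C''$.

*Step 3: erasure.* Suppose $(y,U)=(0,0)$ at time $\tau$. By (7), $U\ge y\ge0$ from then on. Also $\dot U\ge-3\varepsilon$. By (E1), wherever $\mathcal F-4KU$ is positive its derivative is at most
$$-1+12K\varepsilon=-\tfrac12.$$
So from time $\tau+2\mathcal F(\tau)$ on we have $\mathcal F\le4KU$, and every zero of $(y,U)$ is a zero of $\zeta$.

*Step 4: conclusion.* A zero of $\zeta$ is reached after four consecutive stages:

1. wait for time $|y(0)|$;
2. wait until a zero $\tau$ of $(y,U)$;
3. wait for time $2\mathcal F(\tau)$;
4. wait until a zero of $(y,U)$.

The part of each stage inside $[0,t]$ has length at most $243K(|\zeta|+\bar y)$, with $\zeta$ evaluated at the start of that stage. Each stage therefore multiplies $|\zeta|+\bar y$ by at most $1+6K\cdot243K\le1500K^2$. Summing the four lengths proves (a).

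Using Step 2 instead of Step 1 bounds the total duration by $C^*|\zeta(0)|$. A later excursion would start at a zero of $\zeta$, so by Step 2 it would have length zero. This proves (b). ∎

We can now prove the main theorem.

*Proof of Theorem 2.* It suffices to treat (5). Clearing denominators only rescales time, and adding an identity block increases the dimension without affecting either alternative.

**Suppose $M$ does not halt.** Take a compliant solution $(x,s)$ of (4) on $[0,\infty)$. Start $v,y,m,q,w$ at zero, and choose
$$\sigma=\mathbf 1,\qquad s_y=s_m=c=1,\qquad s_q=\frac{\varepsilon}{2+\delta}.$$
Then $\dot y=\dot U=\dot Q=2+\varepsilon$. Hence $m=q=0$, while $v$, $y$ and $w$ increase. The signs are consistent, and by (6) this is a solution of (5). It is unbounded.

**Suppose $M$ halts.** By Lemma 1, it is enough to show that every solution reaches the origin. Call a state *good* if
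$$Q=0\qquad\text{and}\qquad|w|\ge5C_1|\zeta|.$$
Steps 1–3 show that every solution reaches a good state. Steps 4–5 lead from there to the origin.

*Step 1: $Q$ comes to dominate $\zeta$.* Put $\mathcal E=\max(\mathcal F/(4K),|U|,2|q|)$. Where $\mathcal E>2|Q|$, we have $|y|\le|q|+|Q|<\mathcal E$. There are three possibilities.

* If $\mathcal F/(4K)=\mathcal E$, then (E1) applies.
* If $|U|=\mathcal E$, then $m$ has the sign of $-U$, and (E3) applies.
* If $2|q|=\mathcal E$, then $y$ has the sign of $q$, and (E4) applies.

In every case $\dot{\mathcal E}\le-\varepsilon$. So at some time $\mathcal E\le2|Q|$, which gives $|q|\le|Q|$ and $|\zeta|\le8K|Q|$.

If $Q=0$, this state is good. Otherwise we may assume $Q>0$ by symmetry. While $q>0$, the variable $Q$ increases by (E5), and $\dot q\le-1$ by (E4). After a further time of at most $Q$, we may thus reset the clock so that
$$Q(0)>0,\qquad q(0)\le0,\qquad|\zeta(0)|\le14KQ(0).$$
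By (E4), $q\le0$ persists as long as $Q>0$.

*Step 2: domination persists while $w\ge0$.* Let
$$t^*=\inf\{t\ge0:\ w(t)<0\text{ or }Q(t)=0\}.$$
At almost every time in $[0,t^*)$ with $w=0$, we have $\dot w=0$, so (E5) forces $q=0$. At such times $y=Q>0$ and $\dot y=\dot Q=\delta c$. Hence $2a=2-\varepsilon+\delta c>0$. Together with (E6), this shows that (H) and $\dot Q\ge-\delta$ hold on $[0,t^*)$.

The time $t^*$ is finite. Otherwise Lemma 6(b) would eventually give $\zeta=0$ and $q=-Q<0$, and (E5) would make $w$ negative.

Let $t<t^*$ with $\zeta(t)\ne0$. Then $\zeta$ has no zero in $[0,t]$, and on this interval $y\le Q\le Q(t)+\delta t$. Lemma 6(a) gives
$$t\le15KC_1\,(Q(t)+\delta t).$$
Since $30KC_1\delta\le1$, we get $t\le30KC_1Q(t)$ and $Q(0)\le2Q(t)$. The Lipschitz bound for $|\zeta|$ yields $|\zeta(t)|\le C_2Q(t)$. Therefore
$$|\zeta(t^*)|\le C_2Q(t^*),$$
and this also holds when $t^*=0$. If $Q(t^*)=0$, the state is good.

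*Step 3: a negative $w$ leads to a good state.* Suppose $Q^*:=Q(t^*)>0$. Where $w<0$ and $Q>0$, we have $\dot Q\le-1$. Indeed, $\dot Q=-4-\delta$ where $q<0$, and $\dot Q=\dot y\le-(2-\varepsilon)$ where $q=0$. It follows that $\dot w<0$ there.

So $w$ is negative after $t^*$ until $Q$ vanishes, which takes time at most $Q^*$. At that moment
$$w\le-(1/\delta-1)Q^*,\qquad|\zeta|\le(C_2+6K)Q^*.$$
By the choice of $\delta$, this state is good.

*Step 4: from a good state, $\zeta$ reaches zero.* Reset the clock at a good state. If $w(0)=0$, this state is the origin. Otherwise assume $w(0)>0$ by symmetry.

While $w>0$, condition (H) holds, and $\tilde Q=Q+\delta t$ is nonnegative and nondecreasing by (E6). Where $y>\tilde Q$, the difference $y-\tilde Q$ decreases by (E4). Hence $y\le\tilde Q+|\zeta(0)|$.

Up to the first zero of $\zeta$, Lemma 6(a) now gives $t\le C_1(2|\zeta(0)|+\tilde Q(t))$. Since $1/\delta\ge2C_1$,
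$$w(t)=w(0)+\frac{\tilde Q(t)}{\delta}-2t\ \ge\ w(0)-4C_1|\zeta(0)|\ \ge\ \frac{w(0)}5.$$
So $w$ stays positive until $\zeta$ vanishes. By Lemma 6(b), this happens in finite time.

*Step 5: from $\zeta=0$, the whole state reaches zero.* Consider a time at which $\zeta=0$ but the state is not the origin. Either $w\neq0$, or $q\ne0$ and $w$ is strictly monotone nearby by (E5). In both cases $w$ has a constant nonzero sign immediately afterwards. By Lemma 6(b) and symmetry, $\zeta$ remains zero for a positive time.

Thus $\zeta$ stays zero until the origin is reached. While $\zeta=0$ we have $q=-Q$, so by (E5) the variable $Q$ reaches zero in finite time and stays there. Then $\dot w=-c$, and $w$ reaches zero as well. ∎

**Remark.** Stability here has its standard meaning, in which all Filippov solutions must converge. The unbounded solution above uses the freedom to select signs on switching surfaces. We make no claim about systems promised to have unique solutions.

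## 5 Extensions to Algebraic Criteria and Settling Times

**Corollary.** *Fix $n\ge n_0$.*

1. *The set of stable integer matrices is recursively enumerable and complete under many-one reductions.*
2. *No computable function of $A$ bounds the settling time from the unit ball for all stable integer matrices.*
3. *The set of stable matrices in $\mathbb R^{n\times n}$ is not semialgebraic, even if arbitrary real coefficients are allowed.*

*Proof.* Part 1 combines Theorems 1 and 2.

For part 2, apply the constructions of Section 4 to a finite chain $p_0,\dots,p_{j+1}$. They give a solution of (5) with $y>0$ on $(0,2^j-1]$. Its initial norm has a computable bound independent of $j$.

A computable settling-time bound would therefore give a computable bound on chain lengths whenever $M$ halts. The existence of a chain of a given length is decidable by linear programming. We could thus decide halting.

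For part 3, suppose stability were defined by $\varphi(A,\vartheta_0)$. Here $\varphi$ is a Boolean combination of polynomial inequalities over $\mathbb Q$, and $\vartheta_0$ is a vector of real parameters. Such a family has finite VC dimension, say less than $k$.

Given machines $M_1,\dots,M_k$, Tarski's decision procedure then computes a set $I\subset\{1,\dots,k\}$ that differs from $\{i:\varphi(A_{M_i},\vartheta)\}$ for every $\vartheta$. By Kleene's recursion theorem, there are $k$ machines that compute this $I$ from their own codes, and such that $M_i$ halts exactly when $i\in I$. Taking $\vartheta=\vartheta_0$ contradicts Theorem 2. This diagonalization is familiar from the theory of frequency computation. ∎

## 6 Conclusion

The stability of $\dot x=-A\,\mathrm{sign}(x)$ can always be certified by a finite Euler computation. In large fixed dimension it cannot be decided, and it has no criterion of Routh–Hurwitz type. Since our matrices are invertible, the same holds for the signed flow $\dot z=-\mathrm{sign}(Az)$. The dimension $n_0$ given by our proof is very large, and we have not determined the smallest dimension in which undecidability occurs.

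## Appendix A: Proof of Lemma 2

We use Hooper's theorem in the following form [7]; see also [10] for a later proof and [2] for related mortality problems.

> From a Turing machine $M$ one can compute a Turing machine $M'$ such that $M$ halts on the empty input if and only if $M'$ halts from every configuration, with any state and any bi-infinite tape.

**Real encoding.** We may assume that $M'$ moves its head at every step and has alphabet $\{0,\dots,\kappa-1\}$. View its tape as two stacks, and number the pairs (state, scanned symbol) by integers $u$.

Its program is then a finite list of instructions $(j;u,a,b,u')$. Such an instruction applies when the control is $u$ and stack $j$ has top symbol $a$. It pops $a$, pushes $b$ on the other stack, and sets the control to $u'$.

The maps $\phi_a(r)=(2a+r)/(2\kappa)$ send $[0,1]$ to disjoint subintervals. Let an instruction act on real triples $(u,r_1,r_2)$ by the same change of control and by
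$$r_j=\phi_a(r_j'),\qquad r'_{3-j}=\phi_b(r_{3-j}),\qquad r_i,r_i'\in[0,1]. \tag{9}$$
Encoding a stack $a_1a_2\cdots$ by $\sum_i2a_i(2\kappa)^{-i}$ turns runs of $M'$ into runs on real triples.

Conversely, decode reals by $\pi(\phi_a(r))=a\,\pi(r)$, with $\pi(r)=00\cdots$ outside the images of the $\phi_a$. This turns runs on real triples into runs of $M'$. So there is an infinite run on real triples exactly when $M$ does not halt.

**Bounded size.** We store the program in one rational coefficient. Take the ten letters $\pm e_1,\dots,\pm e_4,\star_1,\star_2$, where the $e_i$ are the unit vectors of $\mathbb Z^4$. When reading a word, start with $g=0$ and add each vector letter to $g$.

Choose a word such that the values of $g$ at the occurrences of $\star_j$ are exactly the tuples $(u,a,b,u')$ of the instructions with index $j$. Let $l$ be its length. Let $\tau_0$ be its encoding as a finite stack over ten symbols.

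The states of $\mathcal R$ are $(u,r_1,r_2,g,\tau,k,f)\in\mathbb R^{10}$. We require $r_1,r_2,\tau,f\in[0,1]$ and $k\in[0,l]$. We confine $u,g$ to a box containing all values used above. There are three kinds of transition, and unmentioned coordinates are unchanged.

* **Read.** Pop a letter from $\tau$ and add $1$ to $k$. If the letter is a vector, add it to $g$.
* **Execute.** Pop $\star_j$ from $\tau$, add $1$ to $k$, perform the instruction $(j;g)$, and set $f=1$.
* **Restart.** If $f=1$, set $(g,\tau,k,f)=(0,\tau_0,0,0)$.

The conditions in (9) are jointly linear in the stacks and in $a,b$. Hence $\mathcal R$ is a union of thirteen polytopes, each with a bounded number of inequalities.

An infinite run yields an infinite chain: read up to the required instruction, execute it, restart, and repeat.

Conversely, an infinite chain has infinitely many restarts, because $k$ is bounded. After a restart, the letters popped form a prefix of the chosen word, so only instructions of $M'$ can be executed. The flag $f$ forces an execution between any two restarts. Thus the chain yields an infinite run.

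Rescaling the coordinates into $[-1,1]$ completes the proof. ∎
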